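# The risk of the optimal random sweep in componentwise Hastings algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A random sweep Hastings sampler updates one of $d$ components in each iteration. Levine, Yu, Hanley and Nitao proposed choosing the selection probabilities to minimize the asymptotic variance, or risk, for the function $h$ being estimated. We determine the order of this minimum when all conditional distributions relax within $K$ sweeps. Let $\rho(n)$ be the smallest standard deviation of the conditional mean of $h$ that can be reached by hiding $n$ components. Suppose that the dependence graph has bounded degree and that $h$ involves boundedly many components. Then, for bounded $K$ and on general state spaces, the optimal risk plus $\operatorname{Var}h$ has exact order $\{\sum_n\rho(n)/\sqrt{n+1}\}^2$, and a greedy rule attains this order. Without the two sparsity assumptions, the formula holds within a factor $O(K\log^2d)$.

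We then consider single-site probabilities in finite-valued Markov random fields with bounded degree, bounded interactions and mild conditions on hard constraints, taking the worst case over conditioning events. For bounded $K$, the optimal risk is the square of a sum of absolute covariances, up to a factor $O(\log^2d)$ and an additive constant. For proposals bounded below, and with no assumption on $K$, it is bounded uniformly in the site and the dimension if and only if the absolute covariances are uniformly summable. Equal selection probabilities have risk at least of order $d$.

*Keywords:* Markov chain Monte Carlo; Gibbs sampler; Selection probabilities; Asymptotic variance; Markov random fields

## 1. Introduction

A componentwise Markov chain Monte Carlo sampler for $\mathbf X=(X_1,\dots,X_d)\sim\pi$ must divide its effort among the components. Levine et al. (2005) and Levine and Casella (2006) treat this as a decision problem. The selection probabilities $\boldsymbol\alpha$ are the decision, and the risk is the asymptotic variance of the sample mean of a function $h$. In three-dimensional examples, Levine et al. minimize a two-lag approximation to the risk and report reductions of 24–46%. Their work leaves open how small the true risk can be made in high dimension, which sweep achieves this, and which feature of $\pi$ decides the answer.

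Gaussian targets suggest what to expect. For precision matrix $Q$, linear $h$ and Gibbs updates, a short calculation (Section 5) gives

$$
\min_{\boldsymbol\alpha}R(\boldsymbol\alpha,h)=2\Big\{\sum_i Q_{ii}^{1/2}\,|\operatorname{Cov}(h,X_i)|\Big\}^2-\operatorname{Var}h. \tag{1}
$$

If $h$ is one coordinate of a stationary autoregression of length $d$, the right side stays bounded, while equal probabilities give risk of order $d$. Tuning the sweep can therefore remove the dimension from the risk altogether. However, (1) depends on the fact that Gaussian updates preserve linear functions, and this fails for general targets.

We obtain three substitutes for (1).

1. When the conditional distributions relax in a bounded number of sweeps, the optimal risk is governed by how well $h$ can be predicted after some components are hidden. The resulting formula holds within $O(\log^2d)$ for every square integrable $h$. It holds within constants for local $h$ on graphs of bounded degree, where a greedy algorithm attains it (Theorems 3.1 and 3.2).
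2. For the finite-valued fields of Section 4, under the same relaxation condition, the squared covariance sum in (1) reappears within $O(\log^2d)$, in the worst case over conditioning (Theorem 4.1). This includes models whose covariance sums grow as a power of $d$.
3. For those fields, with proposals bounded below, uniformly summable covariances are necessary and sufficient for a dimension-free optimal risk (Theorem 4.2).

Chimisov et al. (2018) and Power (2026) optimize selection probabilities for global convergence rates, which cannot be dimension-free per update. The dimension-free rates of Morzfeld et al. (2019) are per full sweep. Closer to our question, Wick and McCallum (2011) concentrate updates near a query variable, and Mitliagkas and Mackey (2017) optimize a Dobrushin-type upper bound on the error of chosen marginals. To our knowledge, matching bounds for the optimal risk in high dimension have not been available.

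Recursive local samplers also estimate marginals at a dimension-free cost under decay of correlations; see Anand and Jerrum (2022), Liu et al. (2025), and the preprint *Exact local sampling from coupling independence* (2026). Our results concern the ordinary Hastings sampler and extend to regimes where its optimal risk diverges. The proofs for Section 4 use arguments of Chen et al. (2021), Koehler et al. (2024) and Chen et al. (2024), which are identified where they occur.

Section 2 defines the sampler and its risk. Sections 3 and 4 state the main results. Sections 5 and 6 treat Gaussian and Ising targets, and Section 7 discusses implementation. The main proofs are in the Appendix.

## 2. Hastings algorithm

Let $\pi$ be a distribution on a product of $d\ge2$ standard Borel spaces. We call the indices *sites*. Let $P_i$ be a $\pi$-reversible kernel that alters only site $i$, such as a Hastings update with proposal $q_i$ or a Gibbs update.

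**Algorithm 2.1.** Random sweep sampler

1. `Draw` $\mathbf X^{(0)}\sim\pi$.
2. For $t=1,2,\dots$
   - a. `Select` site $i$ with probability $\alpha_i$.
   - b. `Draw` $\mathbf X^{(t)}\sim P_i(\mathbf X^{(t-1)},\cdot)$.

Norms and inner products are those of $L^2(\pi)$ unless marked otherwise. For a set $B$ of sites, put

$$
E_Bf=E(f\mid\mathbf X_{-B}),\qquad \nabla_i=I-E_{\{i\}},\qquad e_i(f)=\langle f,(I-P_i)f\rangle .
$$

Since $P_i$ is a self-adjoint contraction that fixes functions of $\mathbf X_{-i}$,

$$
0\le e_i(f)\le2\|\nabla_if\|^2. \tag{2}
$$

For Gibbs updates, $e_i(f)=\|\nabla_if\|^2$.

Let $h\in L^2(\pi)$ be nonconstant, and let $\hat\mu_n$ be its average over the first $n$ states. The risk is $R(\boldsymbol\alpha,h)=\lim_n n\operatorname{Var}\hat\mu_n$. Define

$$
D(\boldsymbol\alpha,h)=\sup_f\frac{\operatorname{Cov}(h,f)^2}{\sum_i\alpha_ie_i(f)},\qquad D^*(h)=\inf_{\boldsymbol\alpha}D(\boldsymbol\alpha,h),
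$$

with $0/0=0$. The spectral theorem (see Kipnis and Varadhan, 1986) gives

$$
R(\boldsymbol\alpha,h)=2D(\boldsymbol\alpha,h)-\operatorname{Var}h,\qquad n\operatorname{Var}\hat\mu_n\le2D(\boldsymbol\alpha,h)\quad\text{for all }n. \tag{3}
$$

Minimizing $R$ is thus the same as minimizing $D$. If $h$ depends on $k$ sites, the choice $f=h$ shows that equal probabilities have $D\ge d\operatorname{Var}(h)/(2k)$.

Our relaxation condition is that, for some $K\ge1$,

$$
\|f-E_Bf\|^2\le K\sum_{i\in B}e_i(f)\qquad\text{for all }B\text{ and }f. \tag{K}
$$

It says that the uniform sweep of any block $B$, with the other sites held fixed, has relaxation time at most $K|B|$. For Gibbs updates of a smooth, strongly log-concave target, it holds with $K$ equal to the condition number. This follows by applying Ascolani et al. (2024) to each conditional distribution.

Given a graph on the sites, let $\partial B$ be the set of neighbours of $B$ outside $B$, and let $N[B]=B\cup\partial B$. We call $\pi$ *Markov* if, for every $B$, the law of $\mathbf X_B$ given $\mathbf X_{-B}$ depends only on $\mathbf X_{\partial B}$. Throughout, $\Delta\ge2$ bounds the degrees of the graph.

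## 3. Optimal sweep strategies

### 3.1. Hiding components

Define

$$
V(B)=\operatorname{Var}(E_Bh),\qquad \rho(n)=\min_{|B|\le n}V(B)^{1/2},\qquad S(h)=\sum_{n=0}^{d-1}\frac{\rho(n)}{\sqrt{n+1}}.
$$

Thus $V(B)$ is the variance of $h$ that can still be explained when the sites in $B$ are hidden. It decreases as $B$ grows. None of these quantities involves a Markov chain. The form of $S(h)$ is that of Stechkin's description of $\ell^1$ by best $n$-term approximation (see DeVore, 1998).

Any nested sequence of hidden sets yields a sweep.

**Algorithm 3.1.** Selection from nested sets

1. `Take` $\emptyset=B_0\ne B_1\subseteq\dots\subseteq B_J$ with $V(B_J)=0$, and numbers $\sigma_j\ge V(B_j)^{1/2}$.
2. `Put` $T=\sum_{j=1}^J|B_j|^{1/2}\sigma_{j-1}$.
3. To select a site, `draw` $j$ with probability $|B_j|^{1/2}\sigma_{j-1}/T$, and then `draw` $i$ uniformly from $B_j$.

**Lemma 3.1.** *Under (K), these selection probabilities satisfy $D(\boldsymbol\alpha,h)\le KT^2$.*

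**Theorem 3.1.** *Suppose that (K) holds. Then, for every $h\in L^2(\pi)$,*

$$
\frac{S(h)^2}{2(1+\log d)^2}\le D^*(h)\le36K\,S(h)^2 .
$$

*Moreover, with or without (K), consider any deterministic or random schedule of $n$ updates that is chosen independently of the chain. From a stationary start, the average of $h$ over the resulting states has mean squared error at least $\rho(n)^2$.*

The lower bound reflects the fact that unvisited components stay frozen. The upper bound shows that, under (K), this is essentially the only obstruction.

### 3.2. A greedy sweep

For sparse targets, both the logarithm and the minimization over all subsets can be removed.

**Algorithm 3.2.** Greedy construction for $h$ depending on a set $H$ of $k$ sites

1. `Set` $B_1=H$ and $n_j=k(\Delta+2)^{j-1}$.
2. In round $j=1,2,\dots$
   - a. `Start` from $B=N[B_j]$.
   - b. `Repeat` $n_j$ times: add to $B$ a site that lowers $V(B)$ the most.
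   - c. `Call` the result $B_{j+1}$.
3. `Stop` as soon as the current set has $V=0$, and call that set $B_J$.
4. `Apply` Algorithm 3.1 with $\sigma_j=V(B_j)^{1/2}$.

By induction, $|B_j|\le n_j$.

**Theorem 3.2.** *Suppose that*

a. *$\pi$ is Markov for a graph of maximum degree at most $\Delta$;*

b. *$h\in L^2(\pi)$ depends on $k$ sites; and*

c. *(K) holds.*

*Then there is $c=c(k,\Delta)>0$ such that*

$$
c\,S(h)^2\le D^*(h)\le36K\,S(h)^2,
$$

*and the probabilities of Algorithm 3.2 satisfy $D(\boldsymbol\alpha,h)\le(K/c)\,D^*(h)$.*

Each greedy round produces a test function that every sweep moves slowly. Step 2a makes the test functions from different rounds depend on disjoint sets of sites, so their lower bounds add.

**Corollary 3.1.** *Under the assumptions of Theorem 3.2,*

$$
D^*(h)\le C\,d^{\,1-1/(2K\Delta)}\operatorname{Var}h,\qquad C=C(k,K,\Delta).
$$

*If also every ball of radius $r$ has at most $M(1+r)^p$ sites, then $D^*(h)\le C'\operatorname{Var}h$, where $C'=C'(k,K,\Delta,M,p)$.*

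Under these assumptions, tuning always gains a power of $d$ over equal probabilities. On lattices it gains a factor of order $d$.

## 4. Covariances and the optimal risk

We now let each site take values in a finite set $\mathcal A$. A configuration on a subset of the sites is *feasible* if it has positive probability. We assume the following.

- **(M1)** $\pi(x)\propto\prod_c\psi_c(x_c)$, where $c$ ranges over the cliques of a graph of maximum degree at most $\Delta$. Every nonzero value of $\psi_c$ lies in $[\psi_*,1]$, where $\psi_*>0$.
- **(M2)** A configuration on a set $\Lambda$ is feasible whenever all factors $\psi_c$ with $c\subseteq\Lambda$ are positive on it.
- **(M3)** Any two feasible full configurations are joined by feasible single-site changes that alter only sites where the two differ.

Conditions (M2) and (M3) are automatic for positive factors. They also hold for the hard-core model and for proper colourings with at least $\Delta+2$ colours.

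A *pinning* $\tau$ is a feasible partial configuration, such as a set of observed values. The other sites are *free*. A superscript $\tau$ denotes conditioning on $\tau$, and the sampler for $\pi^\tau$ updates only free sites. For $h=1\{X_v=a\}$, define

$$
R^*(v)=\max_{\tau,a}\ \inf_{\boldsymbol\alpha}R^\tau(\boldsymbol\alpha,h),
$$

$$
\chi_0(v)=\max_{\tau,a}\sum_{w}\sum_y\big|\operatorname{Cov}^\tau(h,1\{X_w=y\})\big|,
$$

$$
\chi_1(v)=\max_{\tau,a}\sum_{w}\sum_y\big|\operatorname{Cov}^\tau(h,1\{\mathbf X_{N[w]}=y\})\big|.
$$

The maxima are over pinnings that leave $v$ free. Clearly $\chi_0(v)\le\chi_1(v)$.

**Theorem 4.1.** *Suppose that*

a. *(M1)–(M3) hold; and*

b. *(K) holds.*

*Then there is $C=C(K,\Delta,|\mathcal A|,\psi_*)$ such that, for every site $v$,*

$$
\frac{\chi_1(v)^2}{(\Delta+1)^2}-\frac14\ \le\ R^*(v)\ \le\ C\,\chi_1(v)^2\log^2d .
$$

The difficulty is that covariances control the dependence of $E_Bh$ on the boundary of $B$ only in $L^1$, while the risk is an $L^2$ quantity. The proof separates two cases. If the total $L^2$ dependence is large compared with $V(B)$, the greedy step makes rapid progress because the boundary has at most $\Delta|B|$ sites. Otherwise, hypercontractivity allows the $L^2$ norms to be replaced by $L^1$ norms.

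When the covariance sums are bounded, neither the logarithm nor assumption (K) is needed.

**Theorem 4.2.** *Suppose that*

a. *(M1)–(M3) hold; and*

b. *each $P_i$ is a Hastings update that proposes every conditionally feasible value with probability at least $q_*>0$.*

*Let $\chi=\max_v\chi_0(v)$. Then*

$$
\chi^2-\tfrac14\ \le\ \max_vR^*(v)\ \le\ C(\chi),
$$

*where the finite nondecreasing function $C(\cdot)$ depends only on $\Delta,|\mathcal A|,\psi_*$ and $q_*$. Hence, in any family with these four parameters fixed, the optimal risks are uniformly bounded if and only if $\chi$ is.*

Gibbs updates satisfy condition (b), by Lemma A.1. In both theorems, Algorithm 3.2 attains the upper bound. The lower bounds remain valid if the infimum in $R^*(v)$ is taken over *all* reversible kernels that change at most one site per step. Thus, in the worst case over pinnings, they also constrain reversible samplers with state-dependent selection probabilities and arbitrary proposals.

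## 5. Gaussian target distributions

We verify (1). Let $\mathbf X\sim N(\mathbf 0,Q^{-1})$, let $h$ be linear, and put $z_i=\operatorname{Cov}(h,X_i)$. Then $h=\sum_iz_i(Q\mathbf X)_i$. Given $\mathbf X_{-i}$, the variable $(Q\mathbf X)_i$ has mean zero and variance $Q_{ii}$. Hence

$$
|\operatorname{Cov}(h,f)|\le\sum_i|z_i|Q_{ii}^{1/2}\|\nabla_if\|.
$$

For Gibbs updates, Cauchy–Schwarz gives $D(\boldsymbol\alpha,h)\le\sum_iQ_{ii}z_i^2/\alpha_i$. Equality is attained at $f=\sum_iQ_{ii}z_iX_i/\alpha_i$. The minimum over $\boldsymbol\alpha$ occurs at $\alpha_i\propto Q_{ii}^{1/2}|z_i|$, which proves (1).

The first example of Levine et al. (2005) has covariance $\operatorname{diag}(100,10,1)-\mathbf J/8$, where $\mathbf J$ is a matrix of ones, and $h$ is the mean of the coordinates. The exact Gibbs optimum is approximately $(0.73,0.22,0.05)$ and reduces the risk by about 51%. Their two-lag criterion with Hastings updates gave $(0.70,0.15,0.15)$ and 46%.

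## 6. Ising target distributions

Let $\pi(x)\propto\exp(\beta\sum_{u\sim w}x_ux_w)$ on $\{-1,1\}^d$, with $\theta=\tanh\beta>0$ and Gibbs updates.

If $\Delta\ge3$ and $(\Delta-1)\theta<1$, then $\chi$ is bounded uniformly over graphs of maximum degree $\Delta$ (Chen et al., 2020). Theorem 4.2 gives a dimension-free optimal risk on all such graphs, including expanders. For $\Delta\ge3$, the same conclusion holds for the hard-core model below the tree uniqueness threshold (Chen et al., 2020), and for colourings with at least $11\Delta/6$ colours (by the coupling bounds in Chen et al., 2024).

Trees show that the Ising threshold is sharp, and they show what happens beyond it.

**Proposition 6.1.** *Let the graph be the complete $m$-ary tree of depth $L$, with $m\ge2$, and let $h$ be the spin at the root. Put $Z=\sum_{l=0}^L(m\theta)^l$. Every random sweep has risk at least $Z^2$. If $m\theta^2<1$, the probabilities $\alpha_i\propto\operatorname{Cov}(h,X_i)$ have risk at most $C(m,\theta)Z^2$.*

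| Regime | Order of the optimal risk | Order with equal probabilities |
|---|---|---|
| $\theta<1/m$ | $1$ | $d$ |
| $\theta=1/m$ | $\log^2d$ | $d$ |
| $1/m<\theta<1/\sqrt m$ | $d^{\,2+2\log\theta/\log m}$ | $d$ |

The uniform sweep relaxes in a bounded number of sweeps in all three regimes (Berger et al., 2005). The optimal risk therefore has a phase transition that the order of the relaxation time does not detect.

## 7. Discussion

### 7.1. Implementation

Algorithm 3.2 takes the numbers $V(B)$ as given, and our theorems do not count the cost of estimating them. Each is a covariance: $V(B)=\operatorname{Cov}\{h(\mathbf X),h(\mathbf X')\}$, where $\mathbf X'$ is obtained by resampling the block $B$. A pilot run can therefore be used. The proofs change only in their constants if each greedy step achieves a fixed fraction of the best decrease and each $\sigma_j$ is known within a fixed factor.

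Our probabilities stay fixed during the run. Adapting them indefinitely needs separate justification, since their convergence alone does not ensure ergodicity (Łatuszyński et al., 2013).

### 7.2. Objective functions

The risk measures precision in equilibrium and does not include burn-in. Averaging $\boldsymbol\alpha$ with the uniform distribution at most doubles $D$ and retains half the spectral gap of the uniform sweep. Both objectives can thus be met within a factor of two.

Some dependence on $K$ is necessary in Section 3. For a standard bivariate Gaussian with correlation tending to one and $h=X_1$, the quantity $S(h)$ stays bounded while (1) diverges. We do not know whether the logarithm in Theorem 4.1 is necessary, and we have not optimized the constants in Section 4.

## Appendix A. Proofs

### A.1. Proofs for Section 3

**Proof of Lemma 3.1.** Put $F_j=E_{B_j}h$. Then $F_0=h$ and $F_J$ is constant. The difference $F_{j-1}-F_j$ is annihilated by $E_{B_j}$ and has norm at most $\sigma_{j-1}$. By (K) and Cauchy–Schwarz,

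$$
\begin{aligned}
|\operatorname{Cov}(h,f)|&=\Big|\sum_j\langle F_{j-1}-F_j,\ f-E_{B_j}f\rangle\Big|
\le\sum_j\sigma_{j-1}\Big\{K\sum_{i\in B_j}e_i(f)\Big\}^{1/2}\\
&\le\Big\{KT\sum_j\frac{\sigma_{j-1}}{|B_j|^{1/2}}\sum_{i\in B_j}e_i(f)\Big\}^{1/2}
=\Big\{KT^2\sum_i\alpha_ie_i(f)\Big\}^{1/2}.\qquad\square
\end{aligned}
$$

**Proof of Theorem 3.1.** Condition on a schedule of $n$ updates, and let $B$ be the set of sites it visits. Given $\mathbf X^{(0)}_{-B}$, every state has law $\pi(\cdot\mid\mathbf X^{(0)}_{-B})$. The average therefore has conditional mean $E_Bh$, and its mean squared error is at least $V(B)\ge\rho(n)^2$.

By (3), it follows that $(n+1)\rho(n)^2\le2D^*(h)$ for all $n$. Summing gives $S(h)\le(1+\log d)\{2D^*(h)\}^{1/2}$.

For the upper bound, choose a set of size $\min(2^l,d)$ attaining $\rho(2^l)$ for each $l\ge0$. Let $B_j$ be the union of these sets over $l<j$. Then $|B_j|\le2^j$ and $V(B_j)\le\rho(2^{j-1})^2$. With $\sigma_j=V(B_j)^{1/2}$,

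$$
T\le\sqrt2\,\rho(0)+2\sum_{l\ge0}2^{l/2}\rho(2^l).
$$

The terms of $S(h)$ with $2^{l-1}<n+1\le2^l$ sum to at least $\frac12 2^{l/2}\rho(2^l)$. Hence $T\le6S(h)$, and Lemma 3.1 applies. $\square$

For the remaining proofs, write $\delta(B)=\max_w\{V(B)-V(B\cup\{w\})\}$. If $F=E_Bh$, then

$$
\|\nabla_wF\|^2\le\|F-E_{B\cup\{w\}}F\|^2=V(B)-V(B\cup\{w\})\le\delta(B). \tag{A.1}
$$

If $\pi$ is Markov and $H\subseteq B$, then $F$ depends only on $\mathbf X_{\partial B}$.

**Proof of Theorem 3.2.** Run Algorithm 3.2 and set $\sigma_j=0$ for $j\ge J$. Consider a round $j$ with $\sigma_{j+1}>0$. A greedy step from $B$ raises $1/V$ by at least $\delta(B)/V(B)^2$. The total increase over the $n_j$ steps is at most $\sigma_{j+1}^{-2}$. Some set $C_j$ met in this round therefore satisfies

$$
\delta(C_j)\le\frac{V(C_j)^2}{n_j\sigma_{j+1}^2}.
$$

Put $f_j=\sqrt{n_j}\,\sigma_{j+1}E_{C_j}h/V(C_j)$. Then $\operatorname{Cov}(h,f_j)=\sqrt{n_j}\,\sigma_{j+1}$, and (A.1) gives $\|\nabla_wf_j\|\le1$ for every $w$.

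Since $N[B_j]\subseteq C_j\subseteq B_{j+1}$, the function $f_j$ depends only on sites in $N[B_{j+1}]\setminus N[B_j]$. These sets are disjoint for different $j$. Hence $f=\sum_jf_j$ also has $\|\nabla_wf\|\le1$ for every $w$. Using $f$ and then $h$ as test functions, we obtain from (2)

$$
\sum_{j\ge1}\sqrt{n_j}\,\sigma_{j+1}\le\{2D^*(h)\}^{1/2},\qquad\sigma_0\le\{2D^*(h)\}^{1/2}.
$$

Because $\sqrt{n_{j+2}}=(\Delta+2)\sqrt{n_j}$ and $\sigma_1\le\sigma_0$,

$$
T\le\sum_{j\ge1}\sqrt{n_j}\,\sigma_{j-1}\le\big\{2\sqrt{k(\Delta+2)}+\Delta+2\big\}\{2D^*(h)\}^{1/2}.
$$

Lemma 3.1 now gives the claim about Algorithm 3.2.

Finally, $\rho(n)\le\sigma_{j-1}$ for $n\ge|B_{j-1}|$, and $\sum_{n<|B_j|}(n+1)^{-1/2}\le2|B_j|^{1/2}$. Thus $S(h)\le2T$, which proves the lower bound. The upper bound is Theorem 3.1. $\square$

**Proof of Corollary 3.1.** For $B\supseteq H$, apply (K) to $E_Bh$ with the block of all sites. By (2) and (A.1),

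$$
V(B)\le2K\Delta|B|\,\delta(B).
$$

Adding sites greedily to $H$ therefore gives $\rho(n)^2\le(k/n)^{1/(2K\Delta)}\operatorname{Var}h$ for $n\ge k$. Theorem 3.1 gives the first claim.

For the second, we use the detectability lemma of Anshu et al. (2016). It states that if each of the orthogonal projections $\Pi_1,\dots,\Pi_d$ commutes with all but at most $\Delta$ of the others, and $g=\Pi_d\cdots\Pi_1f$, then

$$
\sum_i\|(I-\Pi_i)g\|^2\le\Delta^2(\|f\|^2-\|g\|^2).
$$

Apply it to the projections $E_{\{i\}}$, ordered by the classes of a proper $(\Delta+1)$-colouring of the graph. By (K) and (2), one pass multiplies the variance by at most $\lambda=\{1+1/(2K\Delta^2)\}^{-1}$.

When $j$ passes are applied to $h$, only sites in the set $B_j$ of sites within distance $j(\Delta+1)$ of $H$ act nontrivially. Applying $E_{B_j}$ to the result thus gives $E_{B_j}h$, so $V(B_j)\le\lambda^j\operatorname{Var}h$. Since $|B_j|$ grows polynomially, Lemma 3.1 completes the proof. $\square$

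### A.2. Inequalities for finite-valued fields

From now on (M1)–(M3) hold, and constants may depend on $\Delta,|\mathcal A|$ and $\psi_*$.

We use two standard facts. First, given the values outside a set $U$, the connected components of $U$ are independent. Second, at most $(e\Delta)^l$ connected sets of size $l$ contain a given site. Consequently, if $U$ is a uniformly random subset of $\lfloor\vartheta n\rfloor$ out of $n$ free sites, then

$$
\Pr(i\text{ lies in a component of }U\text{ of size at least }l)\le(e\Delta\vartheta)^l. \tag{A.2}
$$

**Lemma A.1.** *There are constants $b>0$ and $\kappa\ge1$ with the following properties.*

1. *Under any pinning, every nonzero single-site probability is at least $b$.*
2. *Two pinnings of the same set that differ at $r$ sites are joined by at most $\kappa r$ single-site changes through pinnings. Only those $r$ sites are altered.*

**Proof.** Suppose that $(\tau,X_u=a)$ is feasible. Take a feasible $x$ extending $\tau$, erase the free neighbours of $u$, and set the value at $u$ to $a$. All factors determined by the result are positive, so by (M2) it extends to a feasible $y$. This $y$ differs from $x$ only on $N[u]$, so $\pi(y)\ge\psi_*^{(\Delta+1)2^\Delta}\pi(x)$. The map $x\mapsto y$ is at most $|\mathcal A|^{\Delta+1}$-to-one. This proves the first claim.

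Next let $\tau,\tau'$ differ at $u$, and let $U$ be their set of disagreements in $N[u]$. In $\tau$, erase $U$ and then assign $\tau'_u$ to $u$. Each factor determined by the result agrees with its value under $\tau$ or under $\tau'$. By (M2), the rest of $U$ can be filled in to give a pinning $\tau''$, which has fewer disagreements with $\tau'$.

Extend $\tau$ and $\tau''$ to full configurations and apply (M3). Restricting the path to the pinned set and removing loops joins $\tau$ to $\tau''$ by at most $\kappa=|\mathcal A|^{\Delta+1}$ changes within $U$. Repeating this proves the second claim. $\square$

Consider the condition, a form of the spectral independence of Anari et al. (2020),

$$
\operatorname{Var}^\tau\Big\{\sum_ug_u(X_u)\Big\}\le\eta\sum_u\operatorname{Var}^\tau g_u(X_u)\quad\text{for all }\tau\text{ and }(g_u). \tag{A.3}
$$

Condition (K) passes to each $\pi^\tau$, as one sees by multiplying $f$ by the indicator of $\tau$. With (2), it implies (A.3) with $\eta=2K$.

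Condition (A.3) also holds with $\eta=\chi/b$. Indeed, the covariance matrix of the indicators $1\{X_u=a\}$ has absolute row sums at most $\chi$. For centred $g_u$, the sum of $g_u(a)^2$ over feasible $a$ is at most $b^{-1}\operatorname{Var}^\tau g_u$.

The next lemma and its method are due to Chen et al. (2021). We include a proof for our class of fields. Write $\operatorname{Ent}\varphi=E(\varphi\log\varphi)-E\varphi\log E\varphi$.

**Lemma A.2.** *Under (A.3), there is $C_0=C_0(\eta)$ such that, for all $\tau$ and $g$,*

$$
\operatorname{Ent}^\tau(g^2)\le C_0\sum_{i\text{ free}}E^\tau(\nabla_ig)^2 .
$$

*The same bound holds for $\operatorname{Var}^\tau g$.*

**Proof.** We start with a crude bound for $l$ free sites. Every atom then has mass at least $b^l$, so

$$
\operatorname{Ent}(g^2)\le\operatorname{Var}(g^2)/Eg^2\le4b^{-l}\operatorname{Var}g.
$$

By (M3), a maximum and a minimum of $g$ are joined by a simple path of at most $|\mathcal A|^l$ steps. A step at site $i$ changes $g$ and $\nabla_ig$ by the same amount. Cauchy–Schwarz then gives $\operatorname{Var}g\le4(|\mathcal A|/b)^l\sum_iE(\nabla_ig)^2$. Thus the inequality holds with constant $\Gamma^l$, where $\Gamma=16|\mathcal A|/b^2$.

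Now let $\tau$ leave $n$ sites free and put $\varphi=g^2$, which we may assume positive. Reveal the free sites in a uniformly random order. For a pinning $\omega$, write $\varphi_u=E^\omega(\varphi\mid X_u)$, and let $s(\omega)$ be the average of $\operatorname{Ent}^\omega\varphi_u$ over free $u$. Let $s_l$ be the expectation of $s(\omega)$ when $l$ sites remain. By the chain rule, $s_1+\dots+s_l$ is the expected conditional entropy of $\varphi$ at that stage.

Fix $\omega$ with $l\ge2$ free sites, and normalize $E^\omega\varphi=1$. The variational formula for entropy, tested with $\log(\varphi_u\varphi_w)$, gives for $u\ne w$

$$
\operatorname{Ent}^\omega E^\omega(\varphi\mid X_u,X_w)-\operatorname{Ent}^\omega\varphi_u\ge\operatorname{Ent}^\omega\varphi_w-\operatorname{Cov}^\omega(\varphi_u,\varphi_w).
$$

By (A.3) and Pinsker's inequality, the sum of these covariances over $u\ne w$ is at most $\eta'\sum_u\operatorname{Ent}^\omega\varphi_u$, where $\eta'=2\eta/b$. Averaging over ordered pairs and then over $\omega$ gives

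$$
s_{l-1}\ge\Big(1-\frac{\eta'}{l-1}\Big)s_l .
$$

Put $\vartheta=1/(2e\Delta\Gamma)$ and $m=\lfloor\vartheta n\rfloor$. If $m<4\eta'+1$, then $n$ is bounded and the crude bound suffices. Otherwise, the last display gives $s_l\le e^{8\eta'/\vartheta}s_{l'}$ whenever $m/2<l'\le m<l\le n$. Therefore

$$
\operatorname{Ent}^\tau\varphi=\sum_{l\le n}s_l\le C\sum_{l\le m}s_l=C\,E^\tau\operatorname{Ent}(\varphi\mid\mathbf X_{-U}),
$$

where $U$ is a random set of $m$ free sites, independent of $\mathbf X$.

Tensorize the last entropy over the components of $U$, and use the crude bound on each. By (A.2), the resulting coefficient of $E^\tau(\nabla_ig)^2$ is at most $C\sum_{l\ge1}(e\Delta\vartheta\Gamma)^l=C$. The variance bound follows by applying the inequality to $1+tg$ and letting $t\to0$. $\square$

The next lemma is a weak form of the inequality of Talagrand (1994). Koehler et al. (2024) extended that inequality to Markov random fields, and the semigroup method is that of Cordero-Erausquin and Ledoux (2012).

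**Lemma A.3.** *Assume (A.3), and let $\varepsilon>0$. There is $C_\varepsilon=C(\eta,\varepsilon)$ such that, under every $\pi^\tau$ and with sums over free sites,*

$$
\operatorname{Var}f\le\varepsilon\sum_i\|\nabla_if\|_2^2+C_\varepsilon\sum_i\|\nabla_if\|_1^2 .
$$

**Proof.** Let $\mathcal L=\sum_i\nabla_i$ and $f_s=e^{-s\mathcal L}f$. Lemma A.2 and Gross's theorem (Gross, 1975; see also Diaconis and Saloff-Coste, 1996) give

$$
\|e^{-s\mathcal L}g\|_{p'}\le\|g\|_p\quad\text{when }p>1\text{ and }p'-1=e^{4s/C_0}(p-1).
$$

Set $t=\varepsilon/4$, $p(s)=1+e^{4(s-t)/C_0}$ and $y_i(s)=\|\nabla_if_s\|_{p(s)}$. The operators $\nabla_i$ and $\nabla_j$ commute unless $i\sim j$. Duhamel's formula therefore gives

$$
\nabla_if_s=e^{-s\mathcal L}\nabla_if+\int_0^se^{-(s-r)\mathcal L}\sum_{j\sim i}(\nabla_j\nabla_i-\nabla_i\nabla_j)f_r\,dr .
$$

Each $\nabla_j$ has norm at most 2 on every $L^p$, so

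$$
y_i(s)\le y_i(0)+2\int_0^s\sum_{j\sim i}\{y_i(r)+y_j(r)\}\,dr.
$$

Gronwall's inequality in $\ell^2$ yields $\sum_iy_i(t)^2\le e^{8\Delta t}\sum_iy_i(0)^2$.

By the spectral theorem, $\operatorname{Var}f-\operatorname{Var}f_t\le2t\langle f,\mathcal Lf\rangle$. Since $p(t)=2$, applying Lemma A.2 to $\operatorname{Var}f_t$ gives

$$
\operatorname{Var}f\le\frac\varepsilon2\sum_i\|\nabla_if\|_2^2+C_0e^{8\Delta t}\sum_i\|\nabla_if\|_{p(0)}^2 .
$$

Finally, $1<p(0)<2$. The inequalities of Hölder and Young give $\|g\|_{p(0)}^2\le\varepsilon'\|g\|_2^2+C(\varepsilon',p(0))\|g\|_1^2$ for every $\varepsilon'>0$. Taking $\varepsilon'$ small completes the proof. $\square$

### A.3. Proof of Theorem 4.1

*Lower bounds.* Take $\tau$ and $a$ attaining $\chi_1(v)$. Put

$$
G=\sum_wg_w(\mathbf X_{N[w]}),\qquad g_w(y)=\tfrac12\operatorname{sign}\operatorname{Cov}^\tau(h,1\{\mathbf X_{N[w]}=y\}).
$$

Then $\operatorname{Cov}^\tau(h,G)=\chi_1(v)/2$, and changing one site changes $G$ by at most $\Delta+1$. For any reversible kernel that changes at most one site, the Dirichlet form $\frac12E\{G(\mathbf X^{(1)})-G(\mathbf X^{(0)})\}^2$ is therefore at most $(\Delta+1)^2/2$.

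Formula (3) holds for every reversible kernel, with this form in the denominator of $D$. Since $\operatorname{Var}^\tau h\le1/4$, the lower bound follows. Using single sites in place of neighbourhoods gives the lower bound in Theorem 4.2.

*Upper bound.* Fix $\tau$ and a nonconstant $h=1\{X_v=a\}$, and work under $\pi^\tau$. Regard it as a Markov field on the whole graph whose pinned coordinates are constant. Any selection probability given to a pinned site can be moved to a free site without increasing $D$.

Run Algorithm 3.2 with $H=\{v\}$. For $B\ni v$, define

$$
M(B)=\sum_{w\in\partial B}\|E_{B\setminus N[w]}h-E_Bh\|_1 .
$$

For $w\in\partial B$, the function $E_{B\setminus N[w]}h$ does not depend on $X_w$. Hence $F=E_Bh$ satisfies

$$
\sum_w\|\nabla_wF\|_1\le2M(B). \tag{A.4}
$$

Let $\omega$ be the random pinning formed by $\tau$ and $\mathbf X_{-B}$. Conditioning on it gives

$$
M(B)=E\sum_{w\in\partial B}\sum_y\big|\operatorname{Cov}^\omega(h,1\{\mathbf X_{N[w]}=y\})\big|\le\chi_1(v). \tag{A.5}
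$$

Consider a round $j$ with $\sigma_{j+1}>0$, and let $M_j$ be the largest $M(B)$ among the sets met in it. Put $M_j=0$ for all other $j$. The $n_j$ greedy steps lower $V$ by at most $\sigma_j^2$ in total. So one of these sets has $\delta(B)\le\sigma_j^2/n_j$.

For this set, (A.1) gives $\|\nabla_wF\|_1\le\|\nabla_wF\|_2\le\sigma_j/\sqrt{n_j}$. At most $\Delta n_{j+1}$ of these norms are nonzero. Lemma A.3 and (A.4) now give

$$
\sigma_{j+1}^2\le V(B)\le\varepsilon\Delta(\Delta+2)\sigma_j^2+2C_\varepsilon M_j\sigma_j/\sqrt{n_j}.
$$

Put $z_j=\sqrt{n_j}\,\sigma_j$ and choose $\varepsilon=1/\{4\Delta(\Delta+2)^2\}$. Multiplying by $n_{j+1}$ gives $z_{j+1}^2\le z_j^2/4+CM_jz_j$, and hence

$$
z_{j+1}\le z_j/2+CM_j .
$$

This also holds when $\sigma_{j+1}=0$. Summing gives $\sum_{j\ge1}z_j\le2z_1+2C\sum_jM_j$. Moreover, $z_1\le\sigma_0\le1/2$ and $T\le\sigma_0+\sqrt{\Delta+2}\sum_{j\ge1}z_j$. By Lemma 3.1,

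$$
D(\boldsymbol\alpha,h)\le C(K)\Big(1+\sum_jM_j\Big)^2. \tag{A.6}
$$

A round with $\sigma_{j+1}>0$ has $n_j\le d$, so there are at most $1+\log d$ such rounds. Each has $M_j\le\chi_1(v)$ by (A.5). Since $h$ is nonconstant, $\chi_1(v)\ge E|h-Eh|\ge b$, and the 1 in (A.6) can be absorbed. This proves the upper bound. $\square$

### A.4. Proof of Theorem 4.2

Constants in this subsection may also depend on $q_*$ and on an upper bound for $\chi$.

Consider two pinnings of the same set that differ at one site $v$ and leave at most $n$ sites free. Among couplings of the two conditional distributions, minimize the expected number of disagreements at distance at least $t$ from $v$. Let $W(n,t)$ be the largest such minimum over all pairs of pinnings, and put $W(n)=W(n,1)$. Trivially $W(n)\le n$.

**Lemma A.4.** *There are $C,c>0$ such that, for $n\ge4$ and $t\ge1$,*

$$
W(n,t)\le C(\log\log n)\exp(-ct/\log\log n).
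$$

**Proof.** We first bound $W(n)$. If two pinnings differ at one site, the total variation distances between their marginals at the free sites sum to at most $\chi/b$. If they differ at $r$ sites, Lemma A.1 bounds this sum by $\kappa r\chi/b$.

Take a pair with $n$ free sites. Put $\vartheta=1/(2e\Delta)$ and $m=\lfloor\vartheta n\rfloor$. We may assume $m\ge1$, since otherwise $n$ is bounded. Reveal free sites in a uniformly random order, coupling the two conditional marginals optimally at each step, until a set $U$ of $m$ sites remains.

Let $Y_l$ count the disagreements, including the one at $v$, when $l$ sites remain. Then $EY_{l-1}\le\{1+\kappa\chi/(bl)\}EY_l$, so

$$
EY_m\le(n/m)^{\kappa\chi/b}\le C.
$$

By (A.2), with probability at least $1-1/n$ every component of $U$ has size at most $l_n=\lceil2\log_2n\rceil$. On this event, join the two revealed pinnings by at most $\kappa Y_m$ single changes. Each change affects at most $\Delta$ components of $U$. The other components are independent of these and keep their law, so we may pin them to common values. Each change therefore costs at most $W(\Delta l_n)$ disagreements in $U$.

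The exceptional event contributes at most one further disagreement in expectation. Hence

$$
W(n)\le C\{1+W(\Delta\lceil2\log_2n\rceil)\}.
$$

Applying this twice and then using the trivial bound gives $W(n)\le C\log\log n$.

The remaining step follows Chen et al. (2024, Theorem 12). Let $\ell=\lceil2\kappa\max\{1,W(n)\}\rceil$ and $t>\ell$. Under an optimal coupling, some sphere about $v$ of radius between 1 and $\ell$ has at most $1/(2\kappa)$ expected disagreements. If it has no free site, the two laws outside it coincide.

Otherwise, draw the values on this sphere from that coupling. Given these values, the law outside the sphere does not depend on $X_v$, so we may unpin $v$. The resulting pinnings leave at most $n$ sites free and differ only on the sphere. By Lemma A.1, they are joined by at most $1/2$ single changes in expectation, all on the sphere. Composing optimal couplings along this path gives

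$$
W(n,t)\le\tfrac12W(n,t-\ell).
$$

Iteration proves the lemma. $\square$

We now prove the upper bound in Theorem 4.2. Condition (A.3) holds with $\eta=\chi/b$. For distinct feasible $x,y$ that differ only at $i$,

$$
\pi(x)P_i(x,y)\ge q_*\min\{\pi(x),\pi(y)\}\ge q_*\pi(x)\pi(y_i\mid x_{-i}).
$$

Thus $e_i(f)\ge q_*\|\nabla_if\|^2$, and Lemma A.2 gives (K) with a constant independent of $d$. We may therefore use (A.6).

A set $B$ met in round $j$ has at most $(\Delta+2)^j$ sites and contains the ball of radius $j$ about $v$. For $w\in\partial B$, every site of $N[w]$ is then at distance at least $j$ from $v$. The sum over $y$ in (A.5) is at most

$$
2\sum_{a'}\pi^\omega(X_v=a')\,\big\|\pi^{\omega,X_v=a}_{N[w]}-\pi^{\omega,X_v=a'}_{N[w]}\big\|_{TV},
$$

and it vanishes if $a$ is infeasible under $\omega$. Each site of $B$ lies in at most $\Delta$ of these neighbourhoods. For each $a'$, use a single optimal coupling for all $w$. This gives

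$$
M_j\le2\Delta\,W\big((\Delta+2)^j,j\big)\le C\log(j+2)\exp\{-cj/\log(j+2)\}.
$$

The right side is summable in $j$, so (A.6) is bounded independently of $d$, $v$, $a$ and $\tau$. The lower bound was proved in Section A.3. $\square$

### A.5. Proof of Proposition 6.1

Let $|i|$ denote the depth of site $i$, so that $\operatorname{Cov}(h,X_i)=\theta^{|i|}$. The test function $\sum_iX_i$ gives $D\ge Z^2\ge1=\operatorname{Var}h$. Hence $R\ge Z^2$.

Under any pinning, the spins along a path of free sites form a two-state Markov chain. Flipping one spin changes the conditional probability of the next by

$$
\tfrac12|\tanh(g+\beta)-\tanh(g-\beta)|\le\theta
$$

for some effective field $g$. Influences, and hence correlations, at distance $l$ are therefore at most $\theta^l$ in absolute value. Suppose that $m\theta^2<1$. The Schur test with weights $m^{-|i|/2}$ gives (A.3) with

$$
\eta=\sum_{r,s\ge0}\theta^{r+s}m^{s}m^{(r-s)/2}=(1-\theta\sqrt m)^{-2},
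$$

where $r$ and $s$ count steps up and down the tree. Lemma A.2 gives (K) with $K=K(m,\theta)$. In particular, equal probabilities have risk of order $d$.

Let $B_j=\{i:|i|<j\}$ for $j\le L+1$. Flipping a spin at depth $j$ changes $E_{B_j}h$ by at most $2\theta^j$. By (K), we may thus take $\sigma_j^2=Km^j\theta^{2j}$ in Algorithm 3.1. Since $m^{j-1}\le|B_j|\le2m^{j-1}$, the quantity $T$ is of order $Z$, and the selection probabilities satisfy $\alpha_i\le C\theta^{|i|}/Z$.

Lemma 3.1 bounds $D$ by $CZ^2$ for these probabilities. Replacing them by $\theta^{|i|}/Z$ multiplies $D$ by at most a constant. $\square$
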